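# Why Two Competing Grammars Never Produce Chaos: A Short Proof for Triggering Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick (1997) showed how a theory of individual language learning determines a dynamical system for language change. Their central result concerns an infinite population with two grammars, whose children run the Triggering Learning Algorithm on two independent sentences: the population evolves by an explicit quadratic map, and this map is never chaotic. We obtain both statements from one cancellation. If $u$ and $v$ are the probabilities that the two grammars parse a sentence, the map is $\frac12(1+u^2-v^2)$. As the first grammar spreads, $u$ cannot fall and $v$ cannot rise, so every trajectory is monotone and converges. A second short argument gives monotone convergence for every finite maturation time. It also shows that the limit is independent of the initial population, unless no sentence in use is ambiguous.

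## 1 Introduction: Triggering & the Question of Chaos

Children acquire a grammar from finitely many sentences, and the grammars they acquire supply the sentences for the next generation. A learning algorithm therefore defines a map from one linguistic population to the next. Niyogi and Berwick (1997), henceforth NB, made this precise, in a framework related to the cultural transmission models of Cavalli-Sforza and Feldman (1981). In their basic example the map is quadratic (NB Theorem 1). Quadratic maps can be chaotic, but this one never is (NB Theorem 2). We take this pair of statements as the main theorem of their paper.

NB print no proof of either statement, but they indicate a route. One models the child by a Markov chain, squares its transition matrix, averages over initial states, and collects coefficients. The dynamics is then a second problem, which they approach through a change of variables to the logistic map. The fullest treatment known to us is Niyogi (2006, chapter 5), which uses matrix powers, gives the map for any number of sentences, and studies its fixed points.[^1]

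Our aim is to write the map in a form that makes its dynamics visible. For two grammars and triggering learners, we establish the following:

1. With two sentences per child, the map is a constant plus half a difference of squares. NB's coefficients and the absence of chaos are both read from this expression. The proof uses no matrices, derivatives, fixed point calculations, or facts about the logistic family.

2. With any finite number of sentences, every trajectory is monotone. The map is the identity if no sentence in use is ambiguous, and otherwise it has one fixed point, which attracts every trajectory. This covers the higher order maps that NB introduce just before their Theorem 2.

The update rules are due to Niyogi and Berwick, and the convergence of orbits of an increasing map is classical. Our contribution is the shorter argument connecting the two.

## 2 The Two-Grammar Model

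We use NB's assumptions.

$\mathcal G$: There are two grammars $g_1,g_2$, with languages $L_1,L_2$.

$\mathcal P$: Speakers of $g_i$ produce sentences according to a distribution $P_i$ on $L_i$. A sentence is *ambiguous* if it belongs to both languages. Put
$$a=P_1[L_1\cap L_2],\qquad b=P_2[L_1\cap L_2].$$
All values $a,b\in[0,1]$ are allowed. When a fraction $p$ of the adults speak $L_1$, a child hears independent sentences drawn from $P=pP_1+(1-p)P_2$.

$\mathcal A$: The child runs the Triggering Learning Algorithm (TLA) of Gibson and Wexler (1994). It picks its first grammar by a fair coin, independently of the data. It switches grammars when the current one fails to parse a sentence and the other succeeds. Every sentence heard lies in $L_1\cup L_2$, so *the child switches exactly when its current grammar fails*.

$N$: The child keeps the grammar it holds after $N$ sentences.

Let $f_N(p)$ be the probability that the child ends with $g_1$. The population is infinite and generations do not overlap, so the fraction of $L_1$ speakers evolves on $[0,1]$ by $p_{n+1}=f_N(p_n)$.

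## 3 Language Change with One Parameter

### 3.1 Maturation after Two Sentences

The useful variables are the probabilities that each grammar parses a sentence:
$$u=P[L_1]=b+(1-b)p,\qquad v=P[L_2]=1-(1-a)p.$$

**Theorem 1** (NB Theorems 1 and 2). *For all $a,b\in[0,1]$,*
$$f_2(p)=\tfrac12\,(1+u^2-v^2)=Ap^2+Bp+C,\tag{1}$$
*where $A=\frac12\big((1-b)^2-(1-a)^2\big)$, $B=b(1-b)+(1-a)$ and $C=\frac12b^2$. Every trajectory in $[0,1]$ is monotone and converges to a fixed point. In particular, the system is never chaotic.*

*Proof.* A child ends with its initial grammar exactly when it switches never or twice. Never switching has probability $u^2$ from $g_1$ and $v^2$ from $g_2$. Switching twice has the same probability $w=(1-u)(1-v)$ from either start, since each grammar must fail once. Hence
$$f_2(p)=\tfrac12(u^2+w)+\tfrac12(1-v^2-w)=\tfrac12(1+u^2-v^2).$$
Substituting for $u$ and $v$ gives $A$, $B$ and $C$.

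Both $u$ and $v$ are nonnegative, $u$ is nondecreasing in $p$, and $v$ is nonincreasing. So $f_2$ is nondecreasing. Applying it repeatedly to whichever of $p_0\le p_1$ or $p_0\ge p_1$ holds shows that $(p_n)$ is monotone. Being bounded, the sequence converges, and its limit is fixed by continuity. ∎

*Remark 1.* NB do not define chaos, but the conclusion excludes it in the usual senses. There is no cycle of length greater than one and no dense orbit. The distance between any two trajectories has a limit, so there is no Li–Yorke pair, that is, no pair whose distance has lower limit zero and positive upper limit.

*Remark 2.* The saving comes from cancelling $w$ before expanding in $p$. Once the map has been expanded, with a leading coefficient of either sign, its dynamics needs a separate analysis. In the form $\frac12(1+u^2-v^2)$, the derivation of the map has already shown that it is monotone.

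### 3.2 Maturation after Any Number of Sentences

For general $N$ we use the fact that the last unambiguous sentence decides the child's grammar.[^2] Write
$$q=P[L_1\cap L_2]=b-(b-a)p,\qquad S=1+q+\cdots+q^{N-1}.$$

**Theorem 2.** *For every integer $N\ge1$ and all $a,b\in[0,1]$,*
$$f_N(p)=(1-a)\,p\,S+\tfrac12q^N,\tag{2}$$
$$1-f_N(p)=(1-b)(1-p)\,S+\tfrac12q^N.\tag{3}$$
*Every trajectory in $[0,1]$ is monotone and converges to a fixed point. If $a=b=0$, then $f_N$ is the identity. Otherwise $f_N$ has exactly one fixed point $p^*$ in $[0,1]$, and every trajectory converges to it.*

*Proof.* A sentence in $L_1\setminus L_2$ has probability $(1-a)p$ and leaves the child with $g_1$, whatever it held before. A sentence in $L_2\setminus L_1$ likewise leaves it with $g_2$. An ambiguous sentence changes nothing. So the child ends with $g_1$ in two ways: a sentence in $L_1\setminus L_2$ is followed by $k$ ambiguous ones, for some $0\le k<N$, and then learning stops; or all $N$ sentences are ambiguous and the coin chose $g_1$. This gives (2), and (3) is the same count for $g_2$.

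Exchanging the names of the grammars if necessary, assume $a\le b$. Then $q$ and $S$ are nonnegative and nonincreasing in $p$. By (3), $f_N$ is nondecreasing, so trajectories are monotone and converge to fixed points, as in Theorem 1.

If $b=0$, then $q=0$, and (2) reads $f_N(p)=p$. If $b>0$, then $q>0$ on $[0,1)$. Thus $0$ is not fixed, and by (2) the ratio
$$\frac{f_N(p)}{p}=(1-a)S+\frac{q^N}{2p}$$
is strictly decreasing on $(0,1]$. It equals $1$ at most once, so all trajectories have the same limit. ∎

The remarks below are consequences, and neither proof depends on them.

*Remark 3 (stability).* Suppose $(a,b)\ne(0,0)$. Since convergence is monotone, $|p_n-p^*|$ never increases. Every trajectory also lies between those starting at $0$ and at $1$. So $p^*$ is stable, convergence is uniform in $p_0$, and there is no sensitive dependence on initial conditions.

*Remark 4 (the logistic parameter).* Let $N=2$ and $a\ne b$, so that $A\ne0$, and put $\lambda=f_2'(p^*)$. Renaming the grammars preserves $\lambda$, so we may take $a<b$. Then $\lambda\ge0$ because $f_2$ is nondecreasing, and $\lambda\le1$ because $f_2(p)/p$ is decreasing. Set $r=2-\lambda$. Since $f_2(p^*+y)=p^*+\lambda y+Ay^2$, the substitution
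$$x=1-\frac1r-\frac Ar\,(p-p^*)$$
turns the update rule into $x\mapsto rx(1-x)$. Thus $1\le r\le2$, and the system does not even reach the first period doubling, at $r=3$.

*Remark 5 (three sentences).* Subtracting (3) from (2) gives
$$2f_N(p)=1+\big[(2-a-b)p-(1-b)\big]S.$$
For $N=3$ we have $S=(1+b+b^2)+(a-b)(1+2b)p+(a-b)^2p^2$, so
$$\begin{aligned}2f_3(p)={}&(a-b)^2(2-a-b)\,p^3+(a-b)(2-2a+4b-ab-3b^2)\,p^2\\&+\big[2(1+b)(1-a)+b^2(2-3b+a)\big]p+b^3.\end{aligned}$$
In the manuscript of April 2, 1997, NB Theorem 3 gives this polynomial as $f_3$ itself. A factor $\frac12$ is missing there: at $a=b=0$ the printed rule would be $p\mapsto2p$.

*Remark 6 (unlimited maturation).* If $a,b<1$, then $q<1$, and letting $N\to\infty$ in (2) gives NB Theorem 4:
$$f_\infty(p)=\frac{(1-a)p}{(1-b)+(b-a)p}.$$
This map fixes $0$ and $1$ and multiplies the odds $p/(1-p)$ by $(1-a)/(1-b)$. Its trajectories are again monotone. For $a<b$ they tend to $1$ when $p_0>0$, for $a>b$ they tend to $0$ when $p_0<1$, and for $a=b$ they are constant. The same map governs the variational learners of Yang (2000); see Kauhanen (2019, section 2).

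## 4 Conclusions

Two competing grammars under the TLA cannot produce chaos, because more speakers of a grammar in one generation never means fewer in the next. With two sentences, this is visible in a difference of squares. With any finite number, it is visible in equation (3), while equation (2) shows that the equilibrium is unique whenever ambiguous sentences occur.

The arguments rely on having two grammars, an infinite well-mixed population, and triggering learners. Other learners can oscillate, as NB observe for one of their randomized algorithms. We make no claim about those learners or about larger parameter spaces.

[^1]: This description of Niyogi (2006), and the attribution to Briscoe in the next note, are from memory and have not been checked against the texts. We do not claim the update rule for general $N$, or the existence of a single stable equilibrium, as new results.

[^2]: This observation is not ours. We recall it from Briscoe's (2000) discussion of the NB model. The criterion used at the end of the proof, that a decreasing ratio $f(p)/p$ permits only one positive fixed point, is also classical; compare Krasnosel'skii (1964).

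## References

Briscoe, E. J. (2000). Evolutionary perspectives on diachronic syntax. In S. Pintzuk, G. Tsoulas and A. Warner (eds.), *Diachronic Syntax: Models and Mechanisms*. Oxford University Press.

Cavalli-Sforza, L. and M. Feldman (1981). *Cultural Transmission and Evolution: A Quantitative Approach*. Princeton University Press.

Gibson, E. and K. Wexler (1994). Triggers. *Linguistic Inquiry*, 25, 407–454.

Kauhanen, H. (2019). Stable variation in multidimensional competition. In A. Breitbarth, M. Bouzouita, L. Danckaert and M. Farasyn (eds.), *The Determinants of Diachronic Stability*, 263–290. John Benjamins. arXiv:2003.06265.

Krasnosel'skii, M. A. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

Niyogi, P. (2006). *The Computational Nature of Language Learning and Evolution*. MIT Press.

Niyogi, P. and R. C. Berwick (1997). Evolutionary consequences of language learning. *Linguistics and Philosophy*, 20, 697–719. Theorem numbers refer to the manuscript of April 2, 1997.

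Yang, C. D. (2000). Internal and external forces in language change. *Language Variation and Change*, 12, 231–250.
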